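# Why Do Deep CNNs Keep Few Frequencies? A Gram–Schmidt Proof of the Bottleneck Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen and Jacot (2024) showed that in a deep CNN of almost minimal parameter norm, most weight matrices are close to low-rank convolutions supported on the frequencies of the Jacobian. We give an elementary proof with the same constant. We send the singular vectors of the Jacobian through the network, orthonormalize them at each layer, and expand a square. The only estimate is $\log z\le z-1$. The proof needs no determinant, no inequality between singular values, and no singular value decomposition of a weight matrix. It also gives a stronger conclusion: the output directions of each approximating layer are the input directions of the next.

## 1. Introduction

Convolutional Neural Networks (CNNs) with $L_2$ regularization tend to compress their inputs, so that only a few frequencies and channels survive in the middle layers. This can be studied through the representation cost, the least squared parameter norm needed to compute a given function.

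For linear fully-connected networks, this cost is given by a Schatten quasi-norm (Dai et al., 2021). For deep ReLU networks it behaves like the depth times a notion of rank (Jacot, 2023a; see also Ongie & Parhi, 2026). Jacot (2023b) proved that a nearly optimal norm forces most weight matrices to be nearly of low rank. The main structural theorem of Wen & Jacot (2024, Theorem 4.1) extends this to CNNs with pooling and identifies the frequencies that are kept.

We know of two routes to that theorem. Wen and Jacot compress each layer by projections built from the forward and backward Jacobians. They then factor a pseudo-determinant, estimate the ReLU factors, and take the singular value decomposition (SVD) of every compressed layer.

A shorter route is the fully-connected argument in the arXiv version of Jacot (2023b), which can be run one frequency at a time. It takes the SVD of every layer and tracks the product $|A|_k$ of the $k$ largest singular values of a matrix $A$. The layers are linked by the inequality $|AB|_k\le |A|_k|B|_k$ of Horn (1950).

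### 1.1 Bottleneck Structure from Orthonormal Frames

Both routes look for the best directions in each layer separately, and then need determinants to relate the layers. We instead use the directions that the signal follows, for which the relation between layers is a telescoping product.

- We write each singular value of the Jacobian, up to pooling, as an exact product of $L$ positive numbers, one per layer (Lemma 3.1).
- We express the error in the bottleneck theorem exactly in terms of these numbers. The theorem then follows from $\log z\le z-1$ (Theorem 4.1).
- The same lemma gives the Jacobian lower bounds on the parameter norm, without the Schatten formula (Corollary 3.2).

Orthonormalizing along a matrix product is a classical device. It is the discrete QR method for Lyapunov exponents (Benettin et al., 1980; Dieci et al., 1997), and it underlies the product decompositions of De Moor & Van Dooren (1992) and Stewart (1997). The comparison of logarithms with squared norms comes from Jacot (2023b). Commuting the pooling past the ReLUs at constant inputs is due to Wen and Jacot. Our contribution is the observation that the Gram–Schmidt frames already achieve the required approximation.

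## 2. Preliminaries

We recall the model and the quantities that appear in the theorem.

### 2.1 Convolution in Fourier Form

A signal with $n$ pixels and $d$ channels is a vector in $\mathbb R^{n}\otimes\mathbb R^d\subset\mathbb C^{nd}$, with pixels indexed by $\mathbb Z_n$. Let $\omega=e^{2\pi\sqrt{-1}/n}$ and $\phi_t=n^{-1/2}(\omega^{tj})_{j\in\mathbb Z_n}$. A vector has *frequency* $t$ if it lies in
$$E_t=\{\phi_t\otimes a: a\in\mathbb C^d\}.$$
These are the eigenspaces of the cyclic shift. They are pairwise orthogonal and span $\mathbb C^{nd}$. A *convolution* is a matrix that commutes with the shift, so it preserves frequencies.

The pooling $M$ applies one real circulant matrix to every channel. It therefore acts on $E_t$ as a scalar $\tilde m_t$ and commutes with every convolution. Wen and Jacot write their formulas for $\tilde m_t>0$. We allow any $\tilde m_t$ and use its modulus.

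A *DFT block matrix* is a unitary matrix each of whose columns has a single frequency. In other words, it is the Fourier basis with a choice of orthonormal channel basis at each frequency. Every orthonormal family of single-frequency vectors extends to such a matrix, by completing it inside each $E_t$.

### 2.2 Network Parameterization

A CNN of depth $L$, with $c_\ell$ channels in layer $\ell$, is defined by $\alpha_0(x)=x$ and
$$\alpha_\ell(x)=\sigma\big(M(W_\ell\alpha_{\ell-1}(x)+\mathbf 1\otimes b_\ell)\big)\quad(1\le \ell<L),\qquad f_\theta(x)=W_L\alpha_{L-1}(x)+\mathbf 1\otimes b_L .$$
Here $\sigma$ is the ReLU, the $W_\ell$ are real convolutions, and $b_\ell\in\mathbb R^{c_\ell}$. The squared parameter norm is
$$\|\theta\|^2=\sum_{\ell=1}^L\big(\|W_\ell\|_F^2+\|b_\ell\|^2\big).$$

As in the proofs of Wen and Jacot, the Jacobian is the chain-rule product
$$Jf_\theta(x)=W_LD_{L-1}MW_{L-1}\cdots D_1MW_1, \tag{1}$$
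where $D_\ell$ is the diagonal $0/1$ matrix that marks the positive entries of $\alpha_\ell(x)$. This is the ordinary derivative whenever no ReLU input is zero. We set $D_L=I$.

Appendix C shows that the theorem needs both this meaning of the Jacobian and the above meaning of a DFT block matrix.

### 2.3 Jacobian at Constant Inputs

Let $\Omega_-$ be the set of points of the input domain $\Omega$ that are constant along each channel. If $x\in\Omega_-$, every $\alpha_\ell(x)$ is also constant along each channel. Each $D_\ell$ then keeps or deletes whole channels, so it is a convolution. Hence $J=Jf_\theta(x)$ is a convolution, and
$$J=M^{L-1}D_LW_L\cdots D_1W_1. \tag{2}$$

Take the right singular vectors of $J$ on each $E_t$ and keep those with nonzero singular value. With $\kappa=\operatorname{Rank}J$, this gives orthonormal vectors $v_1,\dots,v_\kappa$ of frequencies $t_1,\dots,t_\kappa$. Their images $Jv_i$ are pairwise orthogonal, with lengths $s_i>0$. Put $\mu_i=|\tilde m_{t_i}|$. The pooling-dependent rank is
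$$\operatorname{Rank}_mJ=\sum_{i=1}^\kappa\mu_i^{-2}.$$
For $L\ge2$, equation (2) forces $\mu_i>0$. For $L=1$ we assume this, since the rank is otherwise infinite.

## 3. Large Depth Representation Cost

If $\kappa$ independent directions reach the output, they are independent in every hidden layer. We measure how much each layer stretches each direction, modulo the preceding ones.

### 3.1 Propagating a Frame

**Lemma 3.1.** *Let $A_1,\dots,A_L$ be matrices and $D_1,\dots,D_L$ orthogonal projections, of compatible sizes. Given orthonormal vectors $v_1,\dots,v_\kappa$, set*
$$y_{0,i}=v_i,\qquad y_{\ell,i}=D_\ell A_\ell\,y_{\ell-1,i}.$$
*Suppose that $y_{L,1},\dots,y_{L,\kappa}$ are nonzero and pairwise orthogonal. Then, for each $\ell$, Gram–Schmidt turns $y_{\ell,1},\dots,y_{\ell,\kappa}$ into an orthonormal family $u_{\ell,1},\dots,u_{\ell,\kappa}$, and*
$$\rho_{\ell,i}:=u_{\ell,i}^*A_\ell\,u_{\ell-1,i}>0,\qquad \prod_{\ell=1}^L\rho_{\ell,i}=\|y_{L,i}\|.$$

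*Proof.* The vectors in layer $\ell$ are independent, because a linear relation among them would persist to layer $L$. Fix $i$ and let $Y_\ell=\operatorname{span}\{y_{\ell,j}:j<i\}$. Gram–Schmidt gives a unit vector $u_{\ell,i}\perp Y_\ell$ and a number $h_\ell>0$ with
$$y_{\ell,i}\in h_\ell u_{\ell,i}+Y_\ell .$$
The map $D_\ell A_\ell$ sends $y_{\ell-1,i}$ to $y_{\ell,i}$ and $Y_{\ell-1}$ to $Y_\ell$, so
$$h_{\ell-1}D_\ell A_\ell\,u_{\ell-1,i}\in h_\ell u_{\ell,i}+Y_\ell .$$
Multiply on the left by $u_{\ell,i}^*$. Since $u_{\ell,i}$ lies in the range of $D_\ell$, we have $u_{\ell,i}^*D_\ell=u_{\ell,i}^*$, and we obtain $\rho_{\ell,i}=h_\ell/h_{\ell-1}$. The product telescopes to $h_L/h_0$. The first and last families are already orthogonal, so $h_0=1$ and $h_L=\|y_{L,i}\|$. ∎

### 3.2 Lower Bounds

The lemma shows why the parameter norm must grow like depth times rank. The following consequence is proved in Appendix A and is not needed for Section 4.

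**Corollary 3.2.** *Let $s_1,\dots,s_\kappa$ be the nonzero singular values of $Jf_\theta(x)$, and let $\mu_{\max}=\max_t|\tilde m_t|>0$.*

1. *For every input $x$, we have $\|\theta\|^2\ge L\sum_i\big(s_i\mu_{\max}^{1-L}\big)^{2/L}$.*
2. *For $x\in\Omega_-$, we have $\|\theta\|^2\ge L\sum_i\big(s_i\mu_i^{1-L}\big)^{2/L}$.*

For a fixed Jacobian $J$, the right-hand sides divided by $L$ tend to $\mu_{\max}^{-2}\operatorname{Rank}J$ and $\operatorname{Rank}_mJ$. These are the two quantities in Theorem 3.2 of Wen & Jacot (2024).

## 4. Bottleneck Structure in Weights

We now show that a network whose norm is close to this lower bound is close to a chain of low-rank convolutions.

**Theorem 4.1.** *Let $x_0\in\Omega_-$, and let $\kappa,s_i,t_i,\mu_i$ be the quantities of Section 2.3 for $J=Jf_\theta(x_0)$. Suppose that $\|\theta\|^2\le kL+c$, where $k=\operatorname{Rank}_mJ$. Put*
$$S=\operatorname{diag}(\mu_1^{-1},\dots,\mu_\kappa^{-1}),\qquad C=c-2\sum_{i=1}^\kappa\mu_i^{-2}\log(s_i\mu_i).$$
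*There are submatrices $U_\ell\in\mathbb C^{nc_\ell\times\kappa}$ of DFT block matrices, for $0\le\ell\le L$, whose $i$-th columns have frequency $t_i$ and which satisfy*
$$\sum_{\ell=1}^L\Big(\|W_\ell-U_\ell SU_{\ell-1}^*\|_F^2+\|b_\ell\|^2\Big)\le C. \tag{3}$$
*For every $p\in(0,1)$, at least $(1-p)L$ layers therefore satisfy*
$$\|W_\ell-U_\ell SU_{\ell-1}^*\|_F^2+\|b_\ell\|^2\le \frac{C}{pL}.$$

Theorem 4.1 of Wen & Jacot (2024) is the case where $x_0$ maximizes $\operatorname{Rank}_mJf_\theta$ over $\Omega_-$. In their notation, $V_\ell=U_{\ell-1}$, $S_\ell=S$, and the $s_i$ are the nonzero $s_{t,c}$.

*Proof.* Apply Lemma 3.1 to $A_\ell=W_\ell$, the ReLU matrices $D_\ell$, and the singular vectors $v_i$. By (2), $Jv_i=\tilde m_{t_i}^{L-1}y_{L,i}$. The $y_{L,i}$ are thus orthogonal with lengths $s_i\mu_i^{1-L}$, and the lemma gives
$$\prod_{\ell=1}^L(\mu_i\rho_{\ell,i})=s_i\mu_i. \tag{4}$$

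Let $U_\ell$ have columns $u_{\ell,1},\dots,u_{\ell,\kappa}$. Convolutions preserve frequencies, so $y_{\ell,i}\in E_{t_i}$. Different frequencies are orthogonal, so Gram–Schmidt never mixes them, and $u_{\ell,i}\in E_{t_i}$ as well. Thus $U_\ell$ has the required form.

The matrix $U_\ell SU_{\ell-1}^*$ has squared Frobenius norm $\sum_i\mu_i^{-2}=k$. Its inner product with $W_\ell$ is $\operatorname{Tr}(SU_\ell^*W_\ell U_{\ell-1})=\sum_i\rho_{\ell,i}/\mu_i$. Expanding the square and summing over the layers gives
$$\sum_{\ell=1}^L\Big(\|W_\ell-U_\ell SU_{\ell-1}^*\|_F^2+\|b_\ell\|^2\Big)=\|\theta\|^2-kL-2\sum_{i=1}^\kappa\mu_i^{-2}\sum_{\ell=1}^L(\mu_i\rho_{\ell,i}-1). \tag{5}$$
By $z-1\ge\log z$ and (4), the inner sum on the right is at least $\log(s_i\mu_i)$. This proves (3). Since the terms of (3) are nonnegative, at most $pL$ of them can exceed $C/(pL)$. ∎

**Remark 4.2.** The same frame $U_\ell$ serves as the output frame of layer $\ell$ and the input frame of layer $\ell+1$. Separate SVDs of the layers do not provide this alignment. The frames can also be taken real, with sines and cosines in place of complex exponentials (Appendix B).

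**Remark 4.3.** Applying the AM–GM inequality to the inner sum in (5) improves the constant: each $\log(s_i\mu_i)$ in $C$ may be replaced by $L\big((s_i\mu_i)^{1/L}-1\big)$, which is at least as large.

**Remark 4.4.** Taking $n=1$ and $M=I$ gives the fully-connected theorem of Jacot (2023b). For two-dimensional images, only the indexing of the spaces $E_t$ changes.

## 5. Limitations and Discussion

Like the original theorem, ours assumes cyclic boundaries and a constant input. It is informative when the parameter norm is close to $L\operatorname{Rank}_mJ$, and it does not say whether training reaches such parameters.

We have not revisited the other results of Wen and Jacot, on the upper bound for the representation cost, the activations, and down-sampling. Nor do we address their conjecture that the limiting cost equals the Convolutional Bottleneck rank.

## 6. Conclusion

The bottleneck structure in the weights follows from one telescoping product and one expanded square. Gram–Schmidt supplies the approximating layers explicitly, keeps their frequencies separate, and aligns each layer with the next.

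## Impact Statement

This paper simplifies a mathematical proof, and we foresee no societal consequences.

## A. Lower Bounds for the Parameter Norm

*Proof of Corollary 3.2.* In the setting of Lemma 3.1,
$$\|A_\ell\|_F^2\ge\sum_i\|A_\ell u_{\ell-1,i}\|^2\ge\sum_i\rho_{\ell,i}^2.$$
Summing over $\ell$ and applying AM–GM for each $i$ gives
$$\sum_{\ell=1}^L\|A_\ell\|_F^2\ge L\sum_i\|y_{L,i}\|^{2/L}.$$

For the first bound, take $A_\ell=MW_\ell/\mu_{\max}$ for $\ell<L$ and $A_L=W_L$. Let the $v_i$ be right singular vectors of $Jf_\theta(x)$ for the $s_i$. Then $\|A_\ell\|_F\le\|W_\ell\|_F$, and (1) shows that the $y_{L,i}$ are orthogonal with lengths $s_i\mu_{\max}^{1-L}$.

For the second bound, take $A_\ell=W_\ell$ and the $v_i$ of Section 2.3. By (2), the $y_{L,i}$ are orthogonal with lengths $s_i\mu_i^{1-L}$. ∎

## B. Real Frames

Since $J$ is real, we may choose the $v_i$ of frequency $-t$ to be the conjugates of those of frequency $t$, in the same order. When $t=-t$ in $\mathbb Z_n$, we may choose them real. The matrices $D_\ell W_\ell$ are real and Gram–Schmidt treats each frequency separately, so every $U_\ell$ inherits this symmetry.

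Replace each conjugate pair of columns $(u,\bar u)$ by $(\sqrt2\operatorname{Re}u,\sqrt2\operatorname{Im}u)$. This multiplies all the $U_\ell$ on the right by the same unitary matrix, which commutes with $S$ because $|\tilde m_{-t}|=|\tilde m_t|$. The products $U_\ell SU_{\ell-1}^*$ are unchanged. The new frames are real and orthonormal, and their columns are sinusoids of frequencies $\pm t_i$.

## C. Conventions in the Statement

Two phrases in the original statement admit a second reading. We used the readings that its proof uses, and we show here that the theorem fails under the alternatives.

**The channel basis must be free.** Take $n=1$, no pooling, zero biases, $x_0=(1,1)$, and
$$W_\ell=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\text{for all }\ell.$$
Then $k=\kappa=s_1=1$ and $\|\theta\|^2=L$. With $c=0$, the theorem says that each $W_\ell$ equals its approximation. The plain channelwise DFT is the identity here, and no outer product of two of its columns equals $W_\ell$.

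**The Jacobian must be the chain-rule product.** A network can be differentiable at a point where some ReLU inputs vanish. Its ordinary derivative may then differ from (1).

**Proposition C.1.** *Let $n=5$, $\tilde m_0=\tilde m_{\pm1}=1$ and $\tilde m_{\pm2}=1/6$. Let $P$ be the orthogonal projection of $\mathbb R^5$ onto the plane $H$ of frequencies $\pm2$, so that $\operatorname{Rank}_mP=72$. There is a constant $c_0$ such that, for every $L\ge3$, some CNN of depth $L$ has $f_\theta=P$ and $\|\theta\|^2\le63L+c_0$.*

*Proof.* Let $T$ be the shift and $e,e'$ an orthonormal basis of $H$. For $j\in\mathbb Z_5$, put
$$a(x)_j=\sigma\big(\langle x,T^je\rangle-\cot(\pi/5)\,|\langle x,T^je'\rangle|\big).$$
Two convolutional layers compute the two channels $a(x)$ and $a(-x)$. To see this, use $z=\sigma(z)-\sigma(-z)$ and $|z|=\sigma(z)+\sigma(-z)$, and multiply the weights by $M^{-1}$ to cancel the pooling.

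The shift rotates $H$ by $\pm4\pi/5$. The ten vectors $\pm T^je$ are therefore spaced by $\pi/5$, with alternating signs, and they cut $H$ into ten cones. If $Px$ lies in the cone spanned by $T^je$ and $-T^{j'}e$, then $a(x)_j$ and $a(-x)_{j'}$ are its coordinates in that basis, and all other entries vanish. Thus each channel has at most one nonzero entry, and
$$Px=\sum_j\big(a(x)_j-a(-x)_j\big)T^je .$$
This formula is a convolution, and it serves as the last layer.

For the middle layers we threshold a cosine, as Wen and Jacot do in their treatment of translationally unique domains. Let $Q$ be the circulant matrix with filter
$$q_j=\frac{\cos(2\pi j/5)-\cos(2\pi/5)}{1-\cos(2\pi/5)},\qquad\text{that is,}\quad q=(1,0,-\varphi,-\varphi,0),\quad \varphi=\tfrac{1+\sqrt5}{2}.$$
The filter has only the frequencies $0$ and $\pm1$, so $MQ=Q$. Hence $\sigma(MQz)=z$ for every nonnegative $z$ with at most one nonzero entry. Insert $L-3$ layers that apply $Q$ to both channels. They leave the function unchanged, and each costs $2\|Q\|_F^2=10(1+2\varphi^2)<63$. ∎

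If $Jf_\theta$ meant the ordinary derivative $P$, Theorem 4.1 would apply to these networks with $k=72$ and $c=c_0-9L$. The right-hand side of (3) would then be negative for large $L$, which is impossible. With $\Omega$ the unit ball, the same example shows that the $\operatorname{Rank}_m$ lower bound in Theorem 3.2 of Wen & Jacot (2024) does not hold for the ordinary derivative of the target function in general. Its proof uses that this derivative agrees with (1) at the constant input.
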